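\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cco}{\overline{co}}
\newcommand{\wto}{\rightharpoonup}

\begin{document}
\title{Projected Solutions for Generalized Nash Games with Non-ordered Preferences: A Characterization in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Sultana and Valecha proved an existence theorem for projected solutions of generalized Nash games over Euclidean spaces, with non-ordered preferences, a non-self constraint map and non-compact choice sets. We determine the Banach spaces in which their theorem is true. They are the reflexive spaces in which every unit vector either is a Kadec--Klee point or has a neighbourhood on which the norm is linear. In such a space a closed convex set may be neither approximatively compact nor admit a continuous choice of nearest points. Sufficiency follows from an existence theorem valid in every Banach space, which requires weak continuity of the constraint maps only at certain exceptional points of the choice sets. Failure of this requirement at a single point can destroy existence. For a convex Chebyshev set, we show that all games of this type on two copies of the set have projected solutions if and only if its metric projection is continuous.
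\end{abstract}

\section{Introduction}
In a generalized Nash equilibrium problem (GNEP), the strategies available to a player depend on the profile that is being played. The model goes back to Arrow and Debreu \cite{debreu}. Shafer and Sonnenschein \cite{shafer} showed that equilibria exist even when preferences are non-ordered, that is, when they may fail to be complete or transitive.

Let $\Lambda=\{1,\dots,N\}$ be the set of players, and let the choice set $X_i$ of player $i$ lie in a real Banach space $E_i$. We write
$$E=\prod_{i\in\Lambda}E_i,\qquad \norm{y}^2=\sum_{i\in\Lambda}\norm{y_i}^2,\qquad X=\prod_{i\in\Lambda}X_i .$$
A game $\Gamma=(X_i,K_i,P_i)_{i\in\Lambda}$ is given by constraint maps $K_i:X\rightrightarrows E_i$ and preference maps $P_i:E\rightrightarrows E_i$. Here $P_i(y)$ is the set of strategies that player $i$ strictly prefers to $y_i$ at the profile $y$. Since $K_i(x)$ need not meet $X_i$, there may be no feasible profile at all. For this situation, which arises in electricity markets, Aussel et al.\ \cite{ausselproj} introduced projected solutions, and Sultana and Valecha \cite{source} carried the notion over to non-ordered preferences. A point $\tilde x\in X$ is a \emph{projected solution} of $\Gamma$ if some $\tilde y\in E$ satisfies
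\begin{equation}\label{solution}
\norm{\tilde y-\tilde x}=d(\tilde y,X),\qquad \tilde y_i\in K_i(\tilde x)\ \text{ and }\ P_i(\tilde y)\cap K_i(\tilde x)=\emptyset\quad(i\in\Lambda).
\end{equation}

Let $Q_i$ be the closed convex hull of $K_i(X)$, and put $Q=\prod_{i}Q_i$. We call $\Gamma$ a \emph{standard game} if for every $i\in\Lambda$, with respect to the norm topologies:
\begin{itemize}
\item[(S1)] $X_i$ is non-empty, closed and convex;
\item[(S2)] $K_i$ is closed and lower semi-continuous with non-empty convex values, and $K_i(X)$ is relatively compact;
\item[(S3)] $P_i$ has open graph;
\item[(S4)] $y_i\notin co(P_i(y))$ for all $y\in Q$.
\end{itemize}
By \cite[Theorem 4.2]{source}, every standard game over Euclidean spaces has a projected solution. A companion result \cite[Theorem 4.1]{source} treats compact choice sets and lower semi-continuous preference maps with open values.

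Other finite-dimensional existence results, and reductions to classical games with more players, appear in \cite{latini,calderon,reform}. In infinite dimensions, Bueno and Cotrina \cite{bueno} studied games with loss functions, Castellani et al.\ \cite{castellani} studied quasi-variational inequalities, and Bianchi et al.\ \cite{bianchi} studied quasi-equilibrium problems. The result closest to ours is \cite[Theorem 4.1]{best}, which treats games with payoff functions on approximatively compact choice sets. The same hypothesis is used in the extensions of Fan's best approximation theorem \cite{fan} by Reich \cite{reich} and by Sehgal and Singh \cite{sehgal}. It holds for all closed convex sets exactly in the reflexive spaces with the Kadec--Klee property \cite{singer}. In other reflexive spaces the metric projection can be discontinuous \cite{brown}; criteria for its continuity were studied by Oshman \cite{oshman} and Vlasov \cite{vlasov}.

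The purpose of this article is to find the exact range of validity of \cite[Theorem 4.2]{source}. Call a vector $u$ of a Banach space
\begin{itemize}
\item \emph{Kadec} if $u_n\wto u$ (weakly) and $\norm{u_n}\to\norm{u}$ imply $\norm{u_n-u}\to0$;
\item \emph{flat} if the norm agrees with a continuous linear functional near $u$;
\item \emph{singular} if it is neither Kadec nor flat.
\end{itemize}
The Kadec--Klee property says that all vectors are Kadec. Our main result, Theorem \ref{main}, states that \emph{every standard game over $E_1,\dots,E_N$ has a projected solution if and only if each $E_i$ is reflexive and has no singular vector}. For weakly compact choice sets, the absence of singular vectors is by itself necessary and sufficient. For example, the theorem of \cite{source} holds in $\ell^2\oplus_\infty\mathbb R$, which lacks the Kadec--Klee property, and it fails in $\ell^2\oplus_\infty\mathbb R\oplus_\infty\mathbb R$.

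We first prove a best approximation theorem without approximative compactness, together with a converse. From it we derive an existence theorem for games over arbitrary Banach spaces (Theorem \ref{existence}), which contains both existence theorems of \cite{source}, and then the characterization above. Finally, we give a necessary and sufficient condition for an individual Chebyshev choice set, and we show that the hypothesis on preferences in \cite[Theorem 4.1]{source} suffices only in finite dimensions.

\section{Preliminaries}
Throughout, $F$ is a real Banach space with closed unit ball $B$ and dual $F^*$. Topological terms refer to the norm unless we say otherwise. We write $co(A)$ and $\cco(A)$ for the convex hull and the closed convex hull of $A$. See \cite{aliprantis} for closed, upper semi-continuous (u.s.c.) and lower semi-continuous (l.s.c.) maps.

Let $Y\subseteq F$ be non-empty, closed and convex. Its metric projection
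$$Pr_Y(y)=\{x\in Y\,|\,\norm{y-x}=d(y,Y)\}$$
has closed convex values. A sequence $(x^n)$ in $Y$ is \emph{minimizing for $y$} if $\norm{y-x^n}\to d(y,Y)$. The set $Y$ is \emph{approximatively compact} if every minimizing sequence has a convergent subsequence, and \emph{Chebyshev} if every $Pr_Y(y)$ is a singleton. We use two observations repeatedly. If $y^n\to y$ and $x^n\in Pr_Y(y^n)$, then $(x^n)$ is minimizing for $y$. Also, a weak limit of a minimizing sequence for $y$ belongs to $Pr_Y(y)$.

The following classical facts can be found in \cite{diestel,megginson}.
\begin{lemma}\label{classical}
\begin{itemize}
\item[(a)] (Mazur) The closed convex hull of a relatively compact set is compact.
\item[(b)] (Eberlein--\v Smulian, Krein--\v Smulian) If every sequence in $A\subseteq F$ has a weakly convergent subsequence, then $\cco(A)$ is weakly compact. If $A$ is also separable, the weak topology of $\cco(A)$ is metrizable.
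\item[(c)] (Bessaga--Pe\l czy\'nski) A weakly null sequence whose norms are bounded away from zero has a basic subsequence $(v_n)$. In particular, there is $c>0$ with $\norm{\sum_n\lambda_nv_n}\ge c\sup_n|\lambda_n|$ for all $\lambda\in\ell^1$.
\item[(d)] (James) If $F$ is not reflexive, some $\varphi\in F^*$ does not attain its norm.
\item[(e)] (Josefson--Nissenzweig) If $\dim F=\infty$, then $F^*$ contains a weak$^*$ null sequence of unit vectors.
\end{itemize}
\end{lemma}

Our fixed point tool is the Fan--Glicksberg theorem.
\begin{theorem}\cite[Corollary 17.55]{aliprantis}\label{glicksberg}
Let $S$ be a non-empty compact convex subset of a Hausdorff locally convex space. Every closed map $\Phi:S\rightrightarrows S$ with non-empty convex values has a fixed point.
\end{theorem}

\subsection{Tools Required for Selecting Nearest Points}
Let $Y$ be as above and let $L\subseteq F$ be non-empty and compact. Denote by $\Omega(Y,L)$ the set of those $y\in L$ which have a relatively open neighbourhood in $L$ on which $Pr_Y$ has a continuous selection. This set is open in $L$.

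We say that $Y$ is \emph{tame over $L$} if, for each $y\in L\setminus\Omega(Y,L)$, every minimizing sequence for $y$ has a weakly convergent subsequence. This is automatic when $F$ is reflexive, when $Y$ is weakly compact or approximatively compact, and when $Pr_Y$ has a continuous selection.

A point $x\in Y$ is \emph{exceptional} if there are $y^n\in L$ and $x^n\in Pr_Y(y^n)$ such that
\begin{equation}\label{exceptional}
y^n\to y\in L\setminus\Omega(Y,L),\qquad x^n\wto x,\qquad \norm{x^n-x}\not\to0 .
\end{equation}
The set of exceptional points is denoted by $\Sigma(Y,L)$. It is empty when $Y$ is approximatively compact or $Pr_Y$ has a continuous selection. The next lemma gives a third case.

\begin{lemma}\label{nosingular}
If $x$ and $y$ are as in (\ref{exceptional}), then $x\in Pr_Y(y)$ and $y-x$ is singular. In particular, $\Sigma(Y,L)=\emptyset$ whenever $F$ has no singular vector.
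\end{lemma}
\begin{proof}
The sequence $(x^n)$ is minimizing for $y$. Hence $x\in Pr_Y(y)$, and the vectors $y-x^n$ show that $y-x$ is not Kadec.

Suppose that the norm agrees with $\varphi\in F^*$ near $y-x$. The convex function $\norm{\cdot}-\varphi$ has a local minimum equal to zero, so $\varphi\le\norm{\cdot}$ on $F$. For $z\in Y$ and small $\theta>0$,
$$\varphi(y-x)=\norm{y-x}\le\norm{y-x-\theta(z-x)}=\varphi(y-x)-\theta\varphi(z-x).$$
Thus $\varphi(z)\le\varphi(x)$ for all $z\in Y$. If $y'$ is close to $y$, it follows that
$$\norm{y'-z}\ge\varphi(y'-z)\ge\varphi(y'-x)=\norm{y'-x}\quad\text{for all }z\in Y.$$
So the constant $x$ is a selection of $Pr_Y$ near $y$, contrary to $y\notin\Omega(Y,L)$. Therefore $y-x$ is not flat.
\end{proof}

We now cut $Pr_Y$ down to a smaller map, along which weak convergence implies norm convergence except at exceptional points.
\begin{lemma}\label{selection}
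Suppose $Y$ is tame over $L$. Then there are a convex set $C\subseteq Y$, compact and metrizable in the weak topology, and a map $R:L\rightrightarrows C$ such that:
\begin{itemize}
\item[(a)] $R(y)$ is a non-empty convex subset of $Pr_Y(y)$ for each $y\in L$;
\item[(b)] if $y^n\to y$ in $L$, $x^n\in R(y^n)$ and $x^n\wto x$, then $x\in R(y)$;
\item[(c)] in the situation of (b), $\norm{x^n-x}\to0$ unless $x\in\Sigma(Y,L)$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\Omega=\Omega(Y,L)$ and $L_0=L\setminus\Omega$. The values of $Pr_Y$ are convex, so a locally finite partition of unity on the metric space $\Omega$ combines the local selections into a continuous selection $s:\Omega\to Y$. By tameness, $Pr_Y(y)\neq\emptyset$ for $y\in L_0$. Take a countable dense subset $D$ of $L_0$, and extend $s$ to $\Omega\cup D$ by choosing any $s(y)\in Pr_Y(y)$ for $y\in D$. The set $A=s(\Omega\cup D)$ is separable.

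Consider a sequence $s(y^n)$ in $A$. After passing to a subsequence, $y^n\to y\in L$. If $y\in\Omega$, then $y^n\in\Omega$ eventually and $s(y^n)\to s(y)$. If $y\in L_0$, tameness gives a weakly convergent subsequence. By Lemma \ref{classical}(b), $C=\cco(A)$ is weakly compact and weakly metrizable. Define
$$R(y)=\begin{cases}\{s(y)\},&y\in\Omega,\\ Pr_Y(y)\cap C,&y\in L_0.\end{cases}$$
Given $y\in L_0$, take $y^n\in D$ with $y^n\to y$. A weak subsequential limit of $s(y^n)$ lies in $Pr_Y(y)\cap C$. This proves (a).

Now let $y^n,x^n,y,x$ be as in (b). If $y\in\Omega$, then eventually $x^n=s(y^n)$, which converges in norm to $s(y)$. If $y\in L_0$, then $x\in Pr_Y(y)\cap C=R(y)$, and (c) follows from the definition of $\Sigma(Y,L)$.
\end{proof}

\section{Best Approximation Formulation of Projected Solutions}
With our norm on $E$ we have $Pr_X(y)=\prod_iPr_{X_i}(y_i)$. If $M(x,y)$ is a set of suitable replies to $y$ under the constraints $K_i(x)$, then (\ref{solution}) leads to the problem of finding $(\tilde x,\tilde y)$ with
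\begin{equation}\label{coincidence}
\tilde x\in Pr_X(\tilde y)\quad\text{and}\quad\tilde y\in\cco(M(\tilde x,\tilde y)).
\end{equation}
For $M(x,y)=\{f(x)\}$ this is the best approximation problem of Fan \cite{fan}.

In this section, $X_i\subseteq E_i$ is non-empty closed convex, $Q_i\subseteq E_i$ is any non-empty compact convex set, and $Q=\prod_iQ_i$. A sequence $(x^n)$ in $X$ converges \emph{admissibly} to $x\in X$ if
\begin{itemize}
\item[(a)] $x_i^n\wto x_i$ for every $i\in\Lambda$;
\item[(b)] $\norm{x_i^n-x_i}\to0$ for every $i\in\Lambda$ with $x_i\notin\Sigma(X_i,Q_i)$.
\end{itemize}
When there are no exceptional points, this is norm convergence.

\subsection{Necessary and Sufficient Conditions for Best Approximation}
The first result solves (\ref{coincidence}) for maps which are closed along admissibly convergent sequences.
\begin{theorem}\label{approx}
Let $M:X\times Q\rightrightarrows Q$ have non-empty values. Assume that:
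\begin{itemize}
\item[(a)] $X_i$ is tame over $Q_i$ for each $i\in\Lambda$;
\item[(b)] if $x^n\to x$ admissibly, $y^n\to y$, $z^n\in M(x^n,y^n)$ and $z^n\to z$, then $z\in M(x,y)$.
\end{itemize}
Then (\ref{coincidence}) has a solution $(\tilde x,\tilde y)\in X\times Q$.
\end{theorem}
\begin{proof}
Let $C_i$ and $R_i$ be given by Lemma \ref{selection} for $(X_i,Q_i)$. Put $C=\prod_iC_i$ and $R(y)=\prod_iR_i(y_i)$. Give $C$ the weak topology and $Q$ the norm topology. Then $S=C\times Q$ is a compact convex subset of a Hausdorff locally convex space, and its topology is induced by a metric $\rho$. By Lemma \ref{selection}(a) and (b), the set
$$G=\{(x,y)\in S\,|\,x\in R(y)\}$$
is non-empty and compact. If $(x^n,y^n)\to(x,y)$ within $G$, then $x^n\to x$ admissibly by Lemma \ref{selection}(c). Hence the restriction of $M$ to $G$ is a closed map.

Since $M$ need not be closed on the rest of $S$, we replace it by
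$$H(p)=\bigcup\{M(q)\,|\,q\in G,\ \rho(p,q)=\rho(p,G)\},\qquad p\in S.$$
The map $H$ has non-empty values and equals $M$ on $G$. To see that it is closed, let $p^n\to p$, $z^n\in H(p^n)$ and $z^n\to z$. Choose $q^n\in G$ nearest to $p^n$ with $z^n\in M(q^n)$. A subsequence of $(q^n)$ converges to some $q\in G$, which is nearest to $p$. Thus $z\in M(q)\subseteq H(p)$.

As $Q$ is compact, $H$ is u.s.c. If $p^n\to p$ and $\epsilon>0$, then for large $n$ the set $H(p^n)$ lies in the closed $\epsilon$-neighbourhood of $\cco(H(p))$. This neighbourhood is closed and convex, so it contains $\cco(H(p^n))$. It follows that $p\mapsto\cco(H(p))$ is a closed map.

Therefore $\Phi(x,y)=R(y)\times\cco(H(x,y))$ is a closed self-map of $S$ with non-empty convex values. By Theorem \ref{glicksberg} it has a fixed point $(\tilde x,\tilde y)$. This point belongs to $G$, where $H=M$, and so it solves (\ref{coincidence}).
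\end{proof}

By Lemma \ref{nosingular} and Theorem \ref{approx}, in a space without singular vectors Fan's problem is solvable for every continuous map with relatively compact range on a non-empty weakly compact convex set. The next result is the converse. From any singular vector it builds a set whose nearest points all jump as soon as the projected point moves along a certain segment.

\begin{theorem}\label{jump}
Suppose $F$ has a singular vector. Then there are a weakly compact convex set $Y\subseteq F$ containing $0$, unit vectors $u,w$ and numbers $r,\epsilon>0$ such that:
\begin{itemize}
\item[(a)] $Pr_Y(-u)=\{0\}$;
\item[(b)] $\norm{x}\ge r$ whenever $0<t\le\epsilon$ and $x\in Pr_Y(-u-tw)$.
\end{itemize}
Consequently, no $x\in Y$ satisfies $x\in Pr_Y(f(x))$ for the Lipschitz map
\begin{equation}\label{badmap}
f(x)=-u-\tau(x)w,\qquad \tau(x)=\epsilon\max\{0,\,1-2\norm{x}/r\}.
\end{equation}
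\end{theorem}
\begin{proof}
The zero vector is Kadec, and positive multiples of singular vectors are singular. So there is a singular unit vector $u$. Fix $\varphi\in F^*$ with $\norm{\varphi}=\varphi(u)=1$.

\emph{Step 1: we use that $u$ is not flat.} The set $A=\{z\in\ker\varphi\,|\,\norm{u+z}\le1\}$ is closed and convex, and it contains $0$. Suppose it is absorbing in $\ker\varphi$. By Baire's theorem it is then a neighbourhood of $0$ in $\ker\varphi$. For $y$ near $u$ we get $\varphi(y)>0$ and $y/\varphi(y)-u\in A$, so that $\norm{y}=\varphi(y)$. This would make $u$ flat. Hence $A$ is not absorbing, and there is a unit vector $w\in\ker\varphi$ with
$$\norm{u+tw}>1\quad\text{for all }t>0.$$
Put $\delta_0=1$ and, for $k\ge1$,
$$t_k=2^{-k},\qquad h_k=\norm{u+\tfrac14t_kw}-1\in(0,t_k/4],\qquad \delta_k=h_k\delta_{k-1}/16 .$$
The numbers $\delta_k$ are positive and decrease to $0$. Choose $\psi_k\in F^*$ of norm one with $\psi_k(u+\frac14t_kw)=1+h_k$. Since $\psi_k(u)\le1$, we have $\psi_k(w)>0$, and therefore
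\begin{equation}\label{slope}
\psi_k(u+\sigma w)\ge1+h_k\quad\text{for all }\sigma\ge t_k/4 .
\end{equation}

\emph{Step 2: we use that $u$ is not Kadec.} There are $u_n\wto u$ with $\norm{u_n}\to1$ and $\inf_n\norm{u_n-u}>0$. Put $v_n=\eta(u_n-\varphi(u_n)u)$, where $\eta\in(0,1]$ is so small that $\norm{v_n}\le1$ for all $n$. Then $v_n\in\ker\varphi$, $v_n\wto0$, $\liminf_n\norm{v_n}>0$ and
$$1\le\norm{u+v_n}\le1-\eta+\eta\norm{u_n+(1-\varphi(u_n))u}\to1 .$$
By Lemma \ref{classical}(c), after passing to a subsequence there is $c\in(0,1]$ with
\begin{equation}\label{basic}
\Big\lVert\sum_n\lambda_nv_n\Big\rVert\ge c\sup_n|\lambda_n|\quad\text{for all }\lambda\in\ell^1 .
\end{equation}
This inequality is inherited by subsequences. Passing to a further subsequence and relabelling, we may also assume that
\begin{equation}\label{small}
\norm{u+v_n}\le1+\delta_n\quad\text{and}\quad|\psi_k(v_n)|\le h_k/4\qquad(1\le k\le n).
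\end{equation}

\emph{Step 3: the set $Y$.} Define $p_n=v_n-t_nw+\delta_nu$ and
$$Y=\Big\{\sum_n\lambda_np_n\,\Big|\,\lambda_n\ge0,\ \sum_n\lambda_n\le1\Big\}.$$
Since $p_n\wto0$, the map $\lambda\mapsto\sum_n\lambda_np_n$ is weak$^*$-to-weak continuous on $\ell^1=c_0^*$. So $Y$ is weakly compact and convex. For $x=\sum_n\lambda_np_n\in Y$, write $a=\sum_n\lambda_n\delta_n$ and $b=\sum_n\lambda_nt_n$. Then
\begin{equation}\label{expand}
x+u+tw=(1+a)u+(t-b)w+\sum_n\lambda_nv_n .
\end{equation}
Applying $\varphi$, we get
\begin{equation}\label{lower}
\norm{x+u+tw}\ge1+a .
\end{equation}
The point $0\in Y$ has distance $1$ from $-u$, while $a>0$ for every other point of $Y$. This proves (a).

\emph{Step 4: proof of (b).} Put $r=c/32$ and $\epsilon=c/128$. Let $0<t\le\epsilon$, and choose $k\ge1$ with $t_k/2<t\le t_k$. For $\theta=t/t_k$, the point $\theta p_k\in Y$ satisfies
$$\norm{\theta p_k+u+tw}=\norm{(1-\theta)u+\theta(u+v_k)+\theta\delta_ku}\le1+2\delta_k$$
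by (\ref{small}). Now let $x=\sum_n\lambda_np_n\in Pr_Y(-u-tw)$. Then $\norm{x+u+tw}\le1+2\delta_k$, and (\ref{lower}) gives
\begin{equation}\label{early}
a\le2\delta_k\le\frac{h_k}{8},\qquad \sum_{n<k}\lambda_n\le\frac{a}{\delta_{k-1}}\le\frac{h_k}{8}.
\end{equation}
Suppose that $t-b\ge t_k/4$. Apply $\psi_k$ to (\ref{expand}) and use (\ref{slope}), (\ref{small}) and (\ref{early}). We obtain
$$\norm{x+u+tw}\ge1+h_k-a-\sum_{n<k}\lambda_n-\frac{h_k}{4}\ge1+\frac{h_k}{2}>1+2\delta_k,$$
a contradiction. Hence $b>t-t_k/4>t_k/4$. By (\ref{early}), the indices $n<k$ contribute at most $h_k/8\le t_k/32$ to $b$. Therefore
$$\frac{t_k}{8}<\sum_{n\ge k}\lambda_nt_n\le2t_k\sup_n\lambda_n,$$
so $\sup_n\lambda_n>1/16$. Moreover $a\le t_k/32$ and $b\le t_k+t_k/32$, so $a+b\le2t_k<4t$. By (\ref{basic}),
$$\norm{x}\ge\Big\lVert\sum_n\lambda_nv_n\Big\rVert-a-b\ge\frac{c}{16}-4t\ge r .$$
This proves (b).

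Finally, suppose $x\in Pr_Y(f(x))$. If $\tau(x)=0$, then (a) gives $x=0$, whence $\tau(x)=\epsilon$. If $\tau(x)>0$, then (b) gives $\norm{x}\ge r$, whence $\tau(x)=0$. Both cases are impossible.
\end{proof}

\begin{remark}
Constructing discontinuous metric projections from weakly convergent sequences on the sphere is an old theme; see \cite{oshman,brown,vlasov}. Discontinuity alone would not be enough here, because a multi-valued projection can fail to be u.s.c.\ and still have a good selection. Statement (b) controls \emph{every} nearest point for \emph{every} small $t>0$.
\end{remark}

\section{Existence of Projected Solutions for GNEP}
From now on $Q_i=\cco(K_i(X))$, and admissible convergence refers to these sets. They are compact by Lemma \ref{classical}(a) whenever the sets $K_i(X)$ are relatively compact. Put
$$U_i=\{(y,z)\in Q\times Q_i\,|\,z\in co(P_i(y))\}.$$
The following known observation (compare \cite{zhou}) lets us treat the two hypotheses on preferences in \cite{source} together.

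\begin{lemma}\label{open}
The set $U_i$ is open in $Q\times Q_i$ in each of the following cases:
\begin{itemize}
\item[(a)] $P_i$ has open graph;
\item[(b)] $\dim E_i<\infty$, $P_i$ is l.s.c., and $P_i(y)$ is open for all $y\in Q$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $(y,z)\in U_i$. In case (a), write $z$ as a convex combination of $z_1,\dots,z_m\in P_i(y)$. For $(y',z')$ near $(y,z)$, all the points $z_k+z'-z$ belong to $P_i(y')$. Hence $z'\in co(P_i(y'))$.

In case (b), the open set $co(P_i(y))$ contains a polytope which is a neighbourhood of $z$. So there are $\epsilon>0$ and $z_1,\dots,z_m\in P_i(y)$ with $z+2\epsilon B\subseteq co\{z_1,\dots,z_m\}$. For $y'$ near $y$, choose $z_k'\in P_i(y')$ with $\norm{z_k'-z_k}<\epsilon$. Then $\max_k\chi(z_k')\ge\chi(z)+\epsilon$ for every functional $\chi$ of norm one. By separation, $z+\epsilon B\subseteq co\{z_1',\dots,z_m'\}\subseteq co(P_i(y'))$.
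\end{proof}

We can now prove existence in arbitrary Banach spaces. The passage from preferences to reply maps uses the distance function of Shafer and Sonnenschein \cite{shafer}, as in \cite{source}.

\begin{theorem}\label{existence}
Let $E_1,\dots,E_N$ be Banach spaces. Assume that for each $i\in\Lambda$:
\begin{itemize}
\item[(a)] $K_i$ has non-empty closed convex values and $K_i(X)$ is relatively compact;
\item[(b)] $X_i$ is non-empty, closed, convex and tame over $Q_i$;
\item[(c)] whenever $x^n\to x$ admissibly, $K_i(x)$ is the set of limits of the norm convergent sequences $(z^n)$ with $z^n\in K_i(x^n)$;
\item[(d)] $U_i$ is open in $Q\times Q_i$, and $y_i\notin co(P_i(y))$ for all $y\in Q$.
\end{itemize}
Then $\Gamma=(X_i,K_i,P_i)_{i\in\Lambda}$ has a projected solution.
\end{theorem}
\begin{proof}
By (d), the set $(Q\times Q_i)\setminus U_i$ is closed and non-empty. Let $g_i(y,z)$ be the distance from $(y,z)\in Q\times Q_i$ to this set. The function $g_i$ is continuous, and it is positive exactly on $U_i$. For $(x,y)\in X\times Q$, let $M_i(x,y)$ be the set of maximizers of $g_i(y,\cdot)$ on the compact set $K_i(x)$. It is non-empty and compact. Put $M=\prod_iM_i$.

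We check hypothesis (b) of Theorem \ref{approx}. Let $x^n\to x$ admissibly, $y^n\to y$, $z^n\in M_i(x^n,y^n)$ and $z^n\to z$. By (c), $z\in K_i(x)$, and every $w\in K_i(x)$ is the limit of some $w^n\in K_i(x^n)$. Letting $n\to\infty$ in $g_i(y^n,z^n)\ge g_i(y^n,w^n)$, we get $z\in M_i(x,y)$.

Theorem \ref{approx} now gives $(\tilde x,\tilde y)\in X\times Q$ with $\tilde x\in Pr_X(\tilde y)$ and
$$\tilde y_i\in\cco(M_i(\tilde x,\tilde y))\subseteq K_i(\tilde x)\quad\text{for all }i\in\Lambda .$$
Suppose that $P_i(\tilde y)\cap K_i(\tilde x)\ne\emptyset$ for some $i$. Then the maximum of $g_i(\tilde y,\cdot)$ on $K_i(\tilde x)$ is positive. Hence $M_i(\tilde x,\tilde y)$ lies in $V=co(P_i(\tilde y))\cap Q_i$, which is convex and open in $Q_i$. Cover the compact set $M_i(\tilde x,\tilde y)$ by finitely many sets $D_1,\dots,D_m\subseteq V$, each the intersection of $Q_i$ with a closed ball. These sets are compact and convex, so $co(D_1\cup\dots\cup D_m)$ is a compact subset of $V$. It contains $\cco(M_i(\tilde x,\tilde y))$, and thus $\tilde y_i\in co(P_i(\tilde y))$. This contradicts (d). Therefore (\ref{solution}) holds.
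\end{proof}

\begin{remark}
In finite dimensions, tameness is automatic and there are no exceptional points. By Lemma \ref{open}, Theorem \ref{existence} therefore contains Theorems 4.1 and 4.2 of \cite{source}.

Theorem \ref{approx} also applies directly to games with payoff functions whose best reply maps are u.s.c.\ with non-empty compact convex values and relatively compact range. This is the setting of \cite[Theorem 4.1]{best}. For finitely many players in Banach spaces, approximative compactness may thus be replaced there by tameness and the absence of exceptional points. That result also allows infinitely many players and locally convex spaces, which we do not consider.
\end{remark}

We come to the main result, which identifies the spaces in which the hypotheses of \cite[Theorem 4.2]{source} suffice as they stand.

\begin{theorem}\label{main}
Let $E_1,\dots,E_N$ be Banach spaces.
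\begin{itemize}
\item[(a)] Every standard game over these spaces with weakly compact choice sets has a projected solution if and only if no $E_i$ has a singular vector.
\item[(b)] Every standard game over these spaces has a projected solution if and only if each $E_i$ is reflexive and has no singular vector.
\end{itemize}
\end{theorem}
\begin{proof}
Suppose no $E_i$ has a singular vector, and let $\Gamma$ be standard. If $X_i$ is weakly compact or $E_i$ is reflexive, then $X_i$ is tame over $Q_i$. By Lemma \ref{nosingular}, admissible convergence is norm convergence. So (S2) gives hypotheses (a) and (c) of Theorem \ref{existence}. Hypothesis (d) follows from (S3), (S4) and Lemma \ref{open}. This proves sufficiency in both statements.

For necessity, fix $i$. Take $X_j=\{0\}$ and $K_j\equiv\{0\}$ for $j\ne i$, and let all preference maps be empty-valued. If $E_i$ has a singular vector, take $Y$ and $f$ from Theorem \ref{jump}, and put $X_i=Y$ and $K_i(x)=\{f(x_i)\}$. This is a standard game with weakly compact choice sets. A projected solution would satisfy $\tilde x_i\in Pr_Y(f(\tilde x_i))$, which is impossible.

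If $E_i$ is not reflexive, take $\varphi$ from Lemma \ref{classical}(d), and put $X_i=\{z\,|\,\varphi(z)=1\}$ and $K_i\equiv\{0\}$. This game is standard, and it has no projected solution because $Pr_{X_i}(0)=\emptyset$.
\end{proof}

\begin{remark}
Hypothesis (c) of Theorem \ref{existence} cannot be relaxed to norm continuity at even one point. In the one-player game given by (\ref{badmap}), every exceptional point other than $0$ has norm at least $r$. The map $f$ is constant on the relatively weakly open set $\{x\in Y\,|\,\norm{x}>r/2\}$. So (c) holds at every $x\ne0$, and all the other hypotheses are satisfied. The range of $f$ lies in a segment, and its Lipschitz constant can be made arbitrarily small by decreasing $\epsilon$.
\end{remark}

\begin{remark}
The class in Theorem \ref{main}(b) is strictly larger than that of reflexive Kadec--Klee spaces. Let $F=\ell^2\oplus_\infty\mathbb R$, with norm $\max\{\norm{a}_2,|b|\}$. A vector $(a,b)$ is flat if $|b|>\norm{a}_2$. Otherwise it is Kadec, because $a^n\wto a$ and $\limsup_n\norm{a^n}_2\le\norm{a}_2$ force $a^n\to a$. So $F$ has no singular vector.

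In this space consider $Y=\{(a,b)\,|\,(a_1,a_2,b)\in D\}$, where $D\subseteq\mathbb R^3$ is the convex hull of the two arcs
$$\{(\cos\theta,\sin\theta,0)\,|\,0\le\theta\le1\}\quad\text{and}\quad\{(\cos\theta,\sin\theta,1)\,|\,-1\le\theta\le0\}.$$
All the points $(e_1+e_n,1)$, $n\ge3$, are nearest to $(e_1,3)$. Hence $Y$ is not approximatively compact. For $0<|\theta|<1$, the point $(3\cos\theta\,e_1+3\sin\theta\,e_2,0)$ has a unique nearest point, whose last coordinate is $0$ if $\theta>0$ and $1$ if $\theta<0$. Hence $Pr_Y$ has no continuous selection. Nevertheless, every standard game on copies of $Y$ has a projected solution.

In contrast, $(0,1,1)$ is singular in $\ell^2\oplus_\infty\mathbb R\oplus_\infty\mathbb R$. It is the weak limit of the unit vectors $(e_n,1,1)$, and the norm is not differentiable there. In the same way, $e_1+e_2$ is singular in $c_0$. A singular vector of a subspace is singular in the whole space. So existence fails, even for weakly compact choice sets, in $c_0$, $\ell^\infty$, $C[0,1]$ and $L^\infty[0,1]$.
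\end{remark}

Theorem \ref{main} concerns all choice sets in a given space. For an individual choice set, Theorem \ref{existence} gives a sufficient condition, which we do not claim to be necessary in general. For Chebyshev sets there is a complete answer. It covers every non-empty closed convex subset of a reflexive strictly convex space.

\begin{theorem}\label{chebyshev}
Let $Y$ be a closed convex Chebyshev subset of $F$, and let $N\ge2$. Every standard game with $E_i=F$ and $X_i=Y$ for all $i\in\Lambda$ has a projected solution if and only if $Pr_Y$ is continuous.
\end{theorem}
\begin{proof}
Write $Pr_Y(y)=\{p(y)\}$. If $p$ is continuous, then $\Omega(Y,Q_i)=Q_i$. So $Y$ is tame over $Q_i$ and has no exceptional point, and Theorem \ref{existence} applies.

Otherwise there are $y^n\to y^0$ and $r>0$ with $\norm{p(y^n)-p(y^0)}\ge r$ for all $n\ge1$. We let two players take turns in moving along this sequence. Define $\gamma_1,\gamma_2:[0,1]\to F$ by
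$$\gamma_1(0)=\gamma_2(0)=y^0,\qquad \gamma_1(1/m)=y^{\lceil m/2\rceil},\qquad\gamma_2(1/m)=y^{\lceil (m+1)/2\rceil}\quad(m\ge1),$$
and by affine interpolation on each interval $[1/(m+1),1/m]$. Both paths are continuous. On such an interval, $\gamma_1$ is constant if $m$ is odd and $\gamma_2$ is constant if $m$ is even. Hence
\begin{equation}\label{turns}
\max_{j=1,2}\norm{p(\gamma_j(t))-p(y^0)}\ge r\quad\text{for all }t\in(0,1].
\end{equation}
Put
$$\tau(x)=\max\Big\{0,\ 1-\frac1r\max_{j=1,2}\norm{x_j-p(y^0)}\Big\}.$$
Let $K_j(x)=\{\gamma_j(\tau(x))\}$ for $j=1,2$, let $K_j\equiv\{y^0\}$ for $j>2$, and let all preference maps be empty-valued. This game is standard. A projected solution would satisfy $\tilde x_j=p(\gamma_j(\tau(\tilde x)))$ for $j=1,2$. If $\tau(\tilde x)=0$, these equations give $\tau(\tilde x)=1$. If $\tau(\tilde x)>0$, then (\ref{turns}) gives $\tau(\tilde x)=0$. So there is no projected solution.
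\end{proof}

It remains to ask whether (S3) can be replaced by the weaker hypothesis on preferences in \cite[Theorem 4.1]{source}. This is possible only in finite dimensions.

\begin{theorem}\label{lsc}
For Banach spaces $E_1,\dots,E_N$, the following are equivalent:
\begin{itemize}
\item[(a)] a projected solution exists for every game which satisfies (S1), (S2) and (S4), has compact choice sets, and has l.s.c.\ preference maps with open values;
\item[(b)] each $E_i$ is finite-dimensional.
\end{itemize}
\end{theorem}
\begin{proof}
Theorem \ref{existence} and Lemma \ref{open}(b) show that (b) implies (a). For the converse, it is enough to construct a one-player counterexample in any infinite-dimensional space $F$. The other players can then be added as in the proof of Theorem \ref{main}.

Fix $e\in F$ and $e^*\in F^*$ with $e^*(e)=1$, and put $F_0=\ker e^*$. By Lemma \ref{classical}(e), there is a weak$^*$ null sequence of unit vectors $\chi_m\in F_0^*$. Changing signs one at a time, we may assume $\norm{\chi_m+\chi_{m+1}}\ge1$ for all $m$. Then, for $\theta\in[0,1]$,
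$$\norm{\theta\chi_m+(1-\theta)\chi_{m+1}}\ge\max\{|2\theta-1|,\ \tfrac12-|2\theta-1|\}\ge\tfrac14 .$$
For $t>0$, define $\psi_t\in F_0^*$ by $\psi_{1/m}=\chi_m$, by affine interpolation between these values, and by $\psi_t=\chi_1$ for $t\ge1$. Extend $\psi_t$ to $F$ by setting $\psi_t(e)=0$. This family is bounded, norm continuous in $t>0$, and weak$^*$ null as $t\downarrow0$. A partition of unity gives a continuous map $v$ from $(0,\infty)$ into the unit ball of $F_0$ with $\psi_t(v(t))>1/5$. For $t\le0$, put $\psi_t=e^*$.

Let $a(0)=e$ and $a(t)=e-tv(t)$ for $0<t\le1$. The path $a$ is continuous, $e^*(a(t))=1$ for all $t$, and $\psi_t(a(t))<0$ for $t>0$. Define
\begin{gather*}
X=\cco\big(\{0\}\cup a([0,1])\big),\qquad K(x)=\{\sigma a(e^*(x))\,|\,0\le\sigma\le1\},\\
P(y)=\{z\in F\,|\,\psi_{e^*(y)}(z-y)>0\}.
\end{gather*}
The set $X$ is compact and $e^*(X)=[0,1]$. The map $K$ satisfies (S2), and $K(X)\subseteq X$. Each $P(y)$ is open and convex and does not contain $y$.

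We check that $P$ is l.s.c. Let $y^n\to y$ and $z\in P(y)$, and put $t_n=e^*(y^n)$ and $t=e^*(y)$. If $t\ne0$, then $\psi_{t_n}\to\psi_t$ in norm, so $z\in P(y^n)$ eventually. If $t=0$, the same holds along the indices with $t_n\le0$. Along the indices with $t_n>0$, we have $\beta_n=\psi_{t_n}(z-y^n)\to0$. The points $z+(5|\beta_n|+1/n)v(t_n)$ then belong to $P(y^n)$ and converge to $z$.

Suppose that $(\tilde x,\tilde y)$ satisfies (\ref{solution}). Since $\tilde y\in K(\tilde x)\subseteq X$, we have $\tilde x=\tilde y$, and so $\tilde y=ta(t)$ with $t=e^*(\tilde y)$. If $t>0$, then $0\in K(\tilde x)\cap P(\tilde y)$. If $t=0$, then $e\in K(\tilde x)\cap P(\tilde y)$. Both cases contradict (\ref{solution}).
\end{proof}

\end{document}
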